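\documentclass[conference, a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tv}[1]{\lVert #1 \rVert_{\mathrm{TV}}}
\newcommand{\supn}[1]{\lVert #1 \rVert_{\infty}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Resolvability Theorem for Continuous Channels
with Compact Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frey, Bjelakovi\'c and Sta\'nczak determined the resolvability region, under
variational distance, of memoryless channels with a compact input alphabet, a
Polish output alphabet and a continuous kernel. We give a short proof of their
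theorem, for which weak continuity of the kernel is enough. The converse tests
the channel output with one bounded statistic, a maximum over the codewords,
and needs neither quantization nor entropy estimates. We also recover their
doubly exponential bound for random codebooks, under the same exponential
moment assumption, by cutting the codebook into independent pieces.
\end{abstract}

\section{Introduction}

A transmitter picks a word uniformly from a codebook and sends it through a
memoryless channel. Channel resolvability asks how large the codebook must be
for the output to resemble a prescribed i.i.d.\ sequence. The answer is a
standard route to strong secrecy~\cite{Csiszar,BlochLaneman}, and for wireless
channels it is needed on continuous alphabets. Throughout, resemblance is
measured in variational distance.

The problem goes back to Wyner~\cite{Wyner} and to Han and
Verd\'u~\cite{HanVerdu}. The expected error of a random codebook can be bounded
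by splitting off an atypical part~\cite{Hayashi,CuffSynthesis} or by Jensen's
inequality~\cite{Hayashi,HouKramer,YassaeeFidelity}, and its precise decay is
studied in~\cite{YagliCuff,YassaeeExact}. Doubly exponential bounds on the
probability of a bad codebook appear for finite alphabets
in~\cite{Csiszar,CuffSoft}. The shortest derivation of such bounds that we know
is due to Liu, Cuff and Verd\'u~\cite[Theorem~31]{LiuCuffVerdu} and invokes
McDiarmid's inequality.

For finite alphabets, the converse follows from continuity of
entropy~\cite{CuffSynthesis}. Watanabe and Hayashi~\cite{WatanabeHayashi}
proved a strong converse using types, and their method has been extended to
finite-dimensional classical-quantum channels~\cite{HayashiChengGao}. These
arguments depend on the size of the output alphabet. Frey, Bjelakovi\'c and
Sta\'nczak~\cite{FBS} obtained the single-letter region for continuous
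alphabets, and we know of no other proof of their converse. They treat finite
output alphabets by continuity of entropy and lower semicontinuity of mutual
information. They then pass through a sequence of output quantizers, using
nested subsequences, a measure extension and a theorem on the convergence of
mutual information under refinement.

\emph{We prove the region theorem of~\cite{FBS}, and its doubly exponential
direct part, from three elementary inequalities at fixed block length.} The
main simplification is in the converse. We give each codeword a bounded
additive score and compare the expectations of the best score under the true
and the target output distribution (Lemma~\ref{lem:max}). The error term does
not involve the size of the alphabet, so there is nothing to quantize, and a
single weak limit finishes the proof. In the direct part, the bound on the mean
(Lemma~\ref{lem:mean}) is a variant of the known Jensen argument. Convexity and
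Markov's inequality then give the doubly exponential bound
(Lemma~\ref{lem:split}), in place of the tail integrals of~\cite{FBS} or the
martingale argument behind McDiarmid's inequality. No information-theoretic
result is used without proof. We do not optimize exponents, and we do not treat
the separate second-order result~\cite[Theorem~3]{FBS}.

\section{Preliminaries}

The alphabets $\cX$ and $\cY$ are Polish spaces with their Borel
$\sigma$-algebras, and logarithms are natural. A \emph{channel} is a stochastic
kernel $K$ from $\cX$ to $\cY$, with memoryless extension $K^{\otimes n}$. For
a distribution $\mu$ on $\cX$, we write $\mu\otimes K$ for the joint
distribution $\mu(dx)K(x,dy)$ and $\mu K$ for its marginal on $\cY$. If $Q_X$
is an input distribution, then $Q_{X,Y}:=Q_X\otimes K$. The symbols $Q_{X^n}$,
$Q_{Y^n}$ and $Q_{X^n,Y^n}$ stand for $n$-fold products.

The \emph{variational distance} $\tv{\mu-\nu}:=\sup_A(\mu(A)-\nu(A))$ equals
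$\frac12\int|L-1|\,d\nu$ when $\mu$ has density $L$ with respect to $\nu$. For
bounded measurable $F$,
\begin{equation}\label{eq:tv}
\int F\,d\mu-\int F\,d\nu\le 2\supn{F}\tv{\mu-\nu}.
\end{equation}

A \emph{codebook} of block length $n$ and size $M$ is a tuple
$\cC=(C(1),\dots,C(M))$ of words in $\cX^n$. It has \emph{rate} $R$ if
$M=\lceil e^{nR}\rceil$; rounding down would change nothing below. Its output
distribution and its error relative to a target $Q_Y$ are
\begin{align*}
P_{Y^n|\cC}&:=\frac1M\sum_{m=1}^M K^{\otimes n}(C(m),\cdot),\\
\Delta(\cC)&:=\tv{P_{Y^n|\cC}-Q_{Y^n}}.
\end{align*}
In a \emph{random codebook}, the words are independent with distribution
$Q_{X^n}$.

The \emph{relative entropy} is $D(\mu\|\nu):=\int\log\frac{d\mu}{d\nu}\,d\mu$
if $\mu\ll\nu$, and $\infty$ otherwise. The negative part of the integrand is
$\mu$-integrable because $u\log u\ge-1/e$. The \emph{mutual information} of an
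input distribution $Q_X$ with output $Q_Y=Q_XK$ is
$I(X;Y):=D(Q_{X,Y}\|Q_X\times Q_Y)$. When it is finite, we put
\[
\rho:=\frac{dQ_{X,Y}}{d(Q_X\times Q_Y)},\qquad
\rho_n(x^n,y^n):=\prod_{j=1}^n\rho(x_j,y_j),
\]
and call $i:=\log\rho$ the \emph{information density}. We have
$\int\rho(x,y)\,Q_X(dx)=1$ for $Q_Y$-almost every $y$. Since the
$\sigma$-algebra of $\cY$ is countably generated, $\rho(x,\cdot)$ is a
$Q_Y$-density of $K(x,\cdot)$ for $Q_X$-almost every $x$. These definitions
therefore agree with those of~\cite{FBS}.

We write $C_b$ for the bounded continuous functions, and call $K$ \emph{weakly
continuous} if $x\mapsto\int h(y)K(x,dy)$ is continuous for all
$h\in C_b(\cY)$. Three textbook facts are needed (see~\cite{Billingsley} for
the first two):
\begin{itemize}
\item[(F1)] Any sequence of probability measures on a compact metric space has
a weakly convergent subsequence.
\item[(F2)] If $\mu_k\to\mu$ and $\nu_k\to\nu$ weakly on Polish spaces, then
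$\mu_k\times\nu_k\to\mu\times\nu$ weakly.
\item[(F3)] $C_b$ is dense in $L^1$ of any finite Borel measure on a metric
space.
\end{itemize}

\section{Resolvability Region}

Fix a channel $K$ and a distribution $Q_Y$ on $\cY$. A rate $R\ge0$ is
\emph{achievable} if $\Delta(\cC_\ell)\to0$ for some codebooks $\cC_\ell$ of
rate $R$ whose block lengths increase strictly. Let $\mathcal S_{K,Q_Y}$, the
\emph{resolvability region}, be the closure of the set of these rates.

\begin{theorem}\label{thm:region}
Suppose that $\cX$ is compact and $K$ is weakly continuous. Let $G(Q_Y)$ be the
set of input distributions $Q_X$ with $Q_XK=Q_Y$ and $I(X;Y)<\infty$. Then,
with $\inf\emptyset=\infty$,
\[
\mathcal S_{K,Q_Y}
=\Big\{R\in\mathbb R:\ R\ge\inf_{Q_X\in G(Q_Y)}I(X;Y)\Big\}.
\]
\end{theorem}

In~\cite[Theorem~1]{FBS}, the map $x\mapsto K(x,A)$ is assumed continuous for
every measurable $A$. This implies weak continuity, because bounded measurable
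functions are uniform limits of simple ones. Theorem~\ref{thm:region} thus
contains that result.

By Theorem~\ref{thm:direct}(a) in Section~\ref{sec:direct}, every rate above
the infimum is achievable: for each $n$, choose a codebook whose error is at
most the mean. By Theorem~\ref{thm:converse} in Section~\ref{sec:converse}, no
rate below the infimum is achievable. Taking the closure gives
Theorem~\ref{thm:region}.

\section{Direct Results}\label{sec:direct}

In this section $K$ is an arbitrary channel, $Q_X$ is an input distribution
with $I(X;Y)<\infty$, and $Q_Y=Q_XK$. The following statement covers Theorems~2
and~4 of~\cite{FBS}.

\begin{theorem}\label{thm:direct}
Let $R>I(X;Y)$, and let $\cC$ be a random codebook of rate $R$ and block length
$n$.
\begin{itemize}
\item[(a)] $\E\Delta(\cC)\to0$ as $n\to\infty$.
\item[(b)] If $\E_{Q_{X,Y}}e^{t\,i(X,Y)}<\infty$ for some $t>0$, then there are
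$\gamma_1,\gamma_2>0$ such that, for all large $n$,
\[
\Prob\big(\Delta(\cC)>e^{-\gamma_1n}\big)\le\exp(-e^{\gamma_2n}).
\]
\end{itemize}
\end{theorem}

The first lemma controls the mean. Its method, singling out one codeword and
averaging the others by Jensen's inequality, is taken
from~\cite{Hayashi,HouKramer,YAG}. The closest version is Yassaee's bound on
the fidelity~\cite{YassaeeFidelity}.

\begin{lemma}[Bound for the mean]\label{lem:mean}
A random codebook of block length $n$ and size $M$ satisfies
\[
\E\big[\Delta(\cC)^2\big]\le\E_{Q_{X^n,Y^n}}\frac{\rho_n}{\rho_n+2M}.
\]
\end{lemma}

\begin{proof}
Almost surely, $P_{Y^n|\cC}$ has the $Q_{Y^n}$-density
$L=\frac1M\sum_m\rho_n(C(m),\cdot)$. Since $\int(L+1)\,dQ_{Y^n}=2$ and
$(L-1)^2=(L+1)^2-4L$, the Cauchy--Schwarz inequality gives
\begin{align}
\Delta(\cC)^2&\le\frac12\int\frac{(L-1)^2}{L+1}\,dQ_{Y^n}\nonumber\\
&=1-2\int\frac{L}{1+L}\,dQ_{Y^n}.\label{eq:cs}
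\end{align}
Evaluate $L$ at $\bar Y\sim Q_{Y^n}$, drawn independently of $\cC$. Given
$\bar Y$, the variables $Z_m:=\rho_n(C(m),\bar Y)$ are i.i.d.\ with mean $1$,
so $\E[L\mid\bar Y,C(1)]\le1+Z_1/M$. By symmetry, conditional Jensen for
$u\mapsto1/(1+u)$, and a change of measure,
\begin{align*}
\E\frac{L}{1+L}=\E\frac{Z_1}{1+L}
&\ge\E\frac{Z_1}{2+Z_1/M}\\
&=\E_{Q_{X^n,Y^n}}\frac{M}{\rho_n+2M}.
\end{align*}
Insert this into the expectation of~\eqref{eq:cs}.
\end{proof}

The second lemma turns any bound on the mean into a tail bound. Convexity
reduces it to the usual exponential moment estimate for a sum of independent
bounded variables~\cite{Hoeffding}, which takes one line here.

\begin{lemma}[Splitting the codebook]\label{lem:split}
Fix $n$, integers $M\ge B\ge1$ and $\eta>0$. If random codebooks of every size
at least $B$ have mean error at most $\eta$, then a random codebook $\cC$ of
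size $M$ satisfies
\[
\Prob\big(\Delta(\cC)>6\eta\big)\le\exp\big(-\eta\lfloor M/B\rfloor\big).
\]
\end{lemma}

\begin{proof}
Cut $\cC$ into $N:=\lfloor M/B\rfloor$ codebooks of fixed sizes between $B$ and
$2B$. Their errors $\Delta_1,\dots,\Delta_N\in[0,1]$ are independent, with
means at most $\eta$. The measure $P_{Y^n|\cC}$ is a mixture of their output
distributions with weights at most $2/N$, so
$\Delta(\cC)\le\frac2N\sum_k\Delta_k$. Markov's inequality and $2^u\le1+u$ on
$[0,1]$ yield
\[
\Prob\big(\Delta(\cC)>6\eta\big)
\le\frac{\E\,2^{\sum_k\Delta_k}}{2^{3N\eta}}
\le\frac{(1+\eta)^N}{8^{N\eta}}\le e^{-N\eta},
\]
where the last step uses $1+\eta\le e^\eta$ and $e^2<8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
(a) Under $Q_{X^n,Y^n}$, the law of large numbers gives
$\frac1n\log\rho_n\to I(X;Y)<R$ in probability. The integrand in
Lemma~\ref{lem:mean} therefore tends to $0$ in probability. It is bounded by
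$1$, so its expectation tends to $0$ as well.

(b) Fix $R'$ with $I(X;Y)<R'<R$ and let
$\varphi(s):=\E_{Q_{X,Y}}e^{s(i(X,Y)-R')}$. As $s\downarrow0$, the quotient
$(e^{sz}-1)/s$ decreases to $z$. Since $\varphi(t)<\infty$, monotone
convergence gives $(\varphi(s)-1)/s\to I(X;Y)-R'<0$. We can thus choose
$s\in(0,1]$ and then $\beta\in(0,R-R')$ with $\varphi(s)\le e^{-2\beta}$.

For any size at least $B:=\lceil e^{nR'}\rceil$, the integrand in
Lemma~\ref{lem:mean} is at most
$\min\{1,\rho_ne^{-nR'}\}\le(\rho_ne^{-nR'})^s$. The mean error is then at most
$\varphi(s)^{n/2}\le e^{-\beta n}$. Lemma~\ref{lem:split} with
$M=\lceil e^{nR}\rceil$ gives
\[
\Prob\big(\Delta(\cC)>6e^{-\beta n}\big)
\le\exp\big(-e^{-\beta n}\lfloor M/B\rfloor\big).
\]
As $\lfloor M/B\rfloor\sim e^{n(R-R')}$, any positive $\gamma_1<\beta$ and
$\gamma_2<R-R'-\beta$ will do.
\end{proof}

\section{Converse Result}\label{sec:converse}

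Now $Q_Y$ is any distribution on $\cY$. The next statement
contains~\cite[Theorem~5]{FBS}.

\begin{theorem}\label{thm:converse}
Suppose that $\cX$ is compact and $K$ is weakly continuous. If $R$ is
achievable, then some input distribution $Q_X$ satisfies $Q_XK=Q_Y$ and
$I(X;Y)\le R$.
\end{theorem}

As in~\cite{FBS}, $Q_X$ will be a limit of the letter distributions
\[
\mu_\cC:=\frac1{nM}\sum_{m=1}^M\sum_{j=1}^n\delta_{C_j(m)},
\]
where $C_j(m)$ is the $j$th letter of $C(m)$. The following lemma holds for
every channel and is all that we need to know about codebooks. It may be seen
as a bounded substitute for the likelihood ratio tests
of~\cite{WatanabeHayashi}. The last step of its proof is the standard bound on
an expected maximum~\cite[Section~2.5]{BLM}; similar sums over codewords occur
in converses for lossy compression~\cite{KostinaVerdu}.

\begin{lemma}[Best score]\label{lem:max}
Let $\cC$ have block length $n$ and size $M$. Then
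$\tv{\mu_\cC K-Q_Y}\le\Delta(\cC)$. Moreover, if $g$ is bounded and measurable
on $\cX\times\cY$ and $\int e^{g(x,y)}Q_Y(dy)=1$ for all $x$, then
\begin{equation}\label{eq:max}
\int g\,d(\mu_\cC\otimes K)\le\frac{\log M}{n}+2\supn{g}\Delta(\cC).
\end{equation}
\end{lemma}

\begin{proof}
The measure $\mu_\cC K$ is the average of the $n$ one-letter marginals of
$P_{Y^n|\cC}$, and each of these is within $\Delta(\cC)$ of $Q_Y$. This proves
the first claim. For the second, set
\[
F_m(y^n):=\frac1n\sum_{j=1}^ng(C_j(m),y_j),\qquad F:=\max_mF_m .
\]
Since $\supn{F}\le\supn{g}$, inequality~\eqref{eq:tv} gives
\begin{align*}
\int g\,d(\mu_\cC\otimes K)
&=\frac1M\sum_m\int F_m\,dK^{\otimes n}(C(m),\cdot)\\
&\le\int F\,dP_{Y^n|\cC}\\
&\le\int F\,dQ_{Y^n}+2\supn{g}\Delta(\cC).
\end{align*}
Each $e^{nF_m}$ has integral $1$ under the product measure $Q_{Y^n}$. By
Jensen's inequality and $e^{nF}\le\sum_me^{nF_m}$,
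\[
n\int F\,dQ_{Y^n}\le\log\int e^{nF}\,dQ_{Y^n}\le\log M.\qedhere
\]
\end{proof}

To return from test functions to mutual information, we use one half of the
Donsker--Varadhan formula~\cite{DV}, \cite[Lemma~1.4.3]{DupuisEllis}. The usual
proof is included for completeness.

\begin{lemma}\label{lem:dv}
Let $\mu,\nu$ be probability measures on a metric space and let $R<\infty$. If
$\int f\,d\mu\le R+\log\int e^f\,d\nu$ for all $f\in C_b$, then
$D(\mu\|\nu)\le R$.
\end{lemma}

\begin{proof}
By (F3) and clipping, every bounded measurable $f$ is the $(\mu+\nu)$-almost
everywhere limit of a uniformly bounded sequence in $C_b$, so the hypothesis
extends to such $f$. If $\nu(A)=0$, then $f=k1_A$ gives $k\mu(A)\le R$ for all
$k$. Hence $\mu$ has a density $r$ with respect to $\nu$. Let $f_k$ be $\log r$
clipped to $[-k,k]$. Then $e^{f_k}\le r+e^{-k}$, so
$\int f_k\,d\mu\le R+\log(1+e^{-k})$. The left side tends to $D(\mu\|\nu)$, by
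monotone convergence of the positive and negative parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take codebooks $\cC_\ell$ with block lengths $n_\ell$ and sizes $M_\ell$ such
that $\Delta(\cC_\ell)\to0$ and $(\log M_\ell)/n_\ell\to R$. By (F1), we may
assume that $\mu_{\cC_\ell}$ converges weakly to some $Q_X$.

For $g\in C_b(\cX\times\cY)$, the bounded function
$x\mapsto\int g(x,y)K(x,dy)$ is continuous, by (F2) applied to
$\delta_x\times K(x,\cdot)$. Hence $\mu_{\cC_\ell}\otimes K\to Q_{X,Y}$ weakly.
The first claim of Lemma~\ref{lem:max} now shows that $Q_XK=Q_Y$.

Let $f\in C_b(\cX\times\cY)$. The function
$\lambda(x):=\log\int e^{f(x,y)}Q_Y(dy)$ is bounded, and it is continuous by
dominated convergence. Apply~\eqref{eq:max} to $g(x,y):=f(x,y)-\lambda(x)$ and
let $\ell\to\infty$. Together with Jensen's inequality, this gives
\begin{align*}
\int f\,dQ_{X,Y}&\le R+\int\lambda\,dQ_X\\
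&\le R+\log\int e^f\,d(Q_X\times Q_Y).
\end{align*}
By Lemma~\ref{lem:dv}, $I(X;Y)\le R$.
\end{proof}

\begin{remark}
The authors of~\cite{FBS} ask whether compactness and continuity can be
dropped. Neither can simply be deleted. Let $\cX=(0,1]$, $\cY=\{0,1\}$,
$K(x,\{1\})=x$ and $Q_Y=\delta_0$. A codebook with all letters equal to
$n^{-2}$ has error at most $1/n$, so every rate is achievable, yet $G(Q_Y)$ is
empty. Adding the input $0$ with $K(0,\{1\})=1$ gives the same failure for a
compact alphabet and a discontinuous kernel.
\end{remark}

\begin{remark}
Compactness was used only to find a weak limit of the $\mu_{\cC_\ell}$. By
Prokhorov's theorem~\cite{Billingsley}, tightness of this sequence is enough.
Tightness is automatic for a channel $Y=X+Z$ on $\mathbb R^d$ with independent
noise $Z$, because Lemma~\ref{lem:max} gives
\[
\mu_{\cC}(|x|>2a)\le Q_Y(|y|>a)+\Prob(|Z|>a)+\Delta(\cC).
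\]
Such channels are weakly continuous. Theorem~\ref{thm:region} therefore also
holds for them with the input alphabet $\mathbb R^d$, and in particular for the
AWGN channel without an input constraint.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Billingsley}
P.~Billingsley, \emph{Convergence of Probability Measures}, 2nd ed. Wiley,
1999.

\bibitem{BlochLaneman}
M.~R. Bloch and J.~N. Laneman, ``Strong secrecy from channel resolvability,''
\emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, pp. 8077--8098, 2013.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem{Csiszar}
I.~Csisz\'ar, ``Almost independence and secrecy capacity,'' \emph{Probl. Inf.
Transm.}, vol.~32, no.~1, pp. 40--47, 1996.

\bibitem{CuffSynthesis}
P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory},
vol.~59, no.~11, pp. 7071--7096, 2013.

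\bibitem{CuffSoft}
P.~Cuff, ``Soft covering with high probability,'' arXiv:1605.06396, 2016.

\bibitem{DV}
M.~D. Donsker and S.~R.~S. Varadhan, ``Asymptotic evaluation of certain Markov
process expectations for large time, I,'' \emph{Comm. Pure Appl. Math.},
vol.~28, pp. 1--47, 1975.

\bibitem{DupuisEllis}
P.~Dupuis and R.~S. Ellis, \emph{A Weak Convergence Approach to the Theory of
Large Deviations}. Wiley, 1997.

\bibitem{FBS}
M.~Frey, I.~Bjelakovi\'c and S.~Sta\'nczak, ``Resolvability on continuous
alphabets,'' arXiv:1801.03964, 2018.

\bibitem{HanVerdu}
T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,''
\emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp. 752--772, 1993.

\bibitem{Hayashi}
M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel
resolvability and identification capacity and their application to the wiretap
channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, pp. 1562--1575,
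2006.

\bibitem{HayashiChengGao}
M.~Hayashi, H.-C. Cheng and L.~Gao, ``Resolvability of classical-quantum
channels,'' arXiv:2410.16704, 2024.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp. 13--30, 1963.

\bibitem{HouKramer}
J.~Hou and G.~Kramer, ``Informational divergence approximations to product
distributions,'' arXiv:1302.0215, 2013.

\bibitem{KostinaVerdu}
V.~Kostina and S.~Verd\'u, ``Fixed-length lossy compression in the finite
blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, pp.
3309--3338, 2012.

\bibitem{LiuCuffVerdu}
J.~Liu, P.~Cuff and S.~Verd\'u, ``$E_\gamma$-resolvability,'' \emph{IEEE Trans.
Inf. Theory}, vol.~63, no.~5, 2017; arXiv:1511.07829.

\bibitem{WatanabeHayashi}
S.~Watanabe and M.~Hayashi, ``Strong converse and second-order asymptotics of
channel resolvability,'' arXiv:1404.5507, 2014.

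\bibitem{Wyner}
A.~D. Wyner, ``The common information of two dependent random variables,''
\emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, pp. 163--179, 1975.

\bibitem{YagliCuff}
S.~Yagli and P.~Cuff, ``Exact exponent for soft covering,'' arXiv:1801.00714,
2018.

\bibitem{YassaeeFidelity}
M.~H. Yassaee, ``One-shot achievability via fidelity,'' in \emph{Proc. IEEE
ISIT}, 2015.

\bibitem{YassaeeExact}
M.~H. Yassaee, ``Almost exact analysis of soft covering lemma via large
deviation,'' arXiv:1902.07956, 2019.

\bibitem{YAG}
M.~H. Yassaee, M.~R. Aref and A.~Gohari, ``A technique for deriving one-shot
achievability results in network information theory,'' in \emph{Proc. IEEE
ISIT}, 2013; arXiv:1303.0696.

\end{thebibliography}
\end{document}
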